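\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cb}{\mathbf{C}}
\newcommand{\Lb}{\mathbf{L}}
\newcommand{\Fb}{\mathbf{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Distributed Optimization by Network Flows with\\ Direct Nonlinear Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Compressed distributed optimization algorithms usually obtain exact linear convergence by storing estimates of the transmitted states. Ren et al.\ showed that the primal-dual flow can do without such estimates if the compressor is globally Lipschitz and nearly commutes with the eigenbasis of the graph. They verified this condition for linear compressors. We remove both requirements for compressors that are subgradients of convex functions, a class containing Top-$k$, monotone scalar quantizers and all nearest-codeword rules. For this class, a stability test on two nodes gives exponential convergence on every connected graph. If the compressor is Lipschitz on time average, a nonlinear persistent excitation condition is necessary and sufficient. Top-$k$ in dimension $d$, applied directly to the states, converges exactly when it is cycled through $\lceil d/k\rceil$ generic orthonormal bases, and fewer bases never suffice. This threshold also holds in discrete time. Finally, the outputs of every spatio-temporal compressor support exponential convergence without observer states after a memoryless change of encoder and decoder. Our convergence theorem for flows needs only the Polyak--\L{}ojasiewicz inequality, and it improves the certified time constant from cubic to linear in the condition number.
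\end{abstract}

\section{Introduction}

In sensor networks, power systems and decentralized learning, a group of agents often has to minimize a sum of private functions by exchanging messages with neighbors. Primal-dual flows do this at an exponential rate by combining consensus, gradient descent and integral action \cite{WE,Kia}. When the decision variable is large, the messages have to be compressed.

Most compressed algorithms with exact linear convergence transmit the difference between a state and a stored estimate of it. This mechanism is used for consensus in \cite{Choco} and for optimization in \cite{Kovalev,LEAD,Yi}. Recent work extends it to constraints, wider compressor classes and error feedback \cite{RenEq,WangYi,CED}. The estimates take memory, and the copies held by different agents have to remain identical.

\emph{Direct} compression transmits a compressed version of the state itself and stores nothing. With a fixed quantizer it generally gives only approximate agreement \cite{CDF,Wei}. Exactness can be recovered with unbiased quantizers and vanishing steps, at a sublinear rate \cite{QDGD}. The modulo scheme of \cite{Moniqua} needs no extra memory, but it uses an a priori bound on the disagreement. Linear compressors are better understood \cite{Power,Scalar}. In particular, Wang, Ren, Yuan and Shi \cite{Scalar} proved that consensus with scalar projections is exponentially stable exactly when the projection vector is persistently exciting. Their experiments also show a residual error when Top-$k$ or a quantizer is applied directly.

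The closest work is that of Ren et al.\ \cite{Ren}, who introduced spatio-temporal (ST) compressors; see also \cite[Chapter 6]{Book}. They prove two convergence theorems for primal-dual flows. Their Theorem 3 uses direct compression, but it requires a globally Lipschitz compressor and a commutation inequality involving the eigenvectors of the graph. This excludes Top-$k$ and quantizers, and the inequality is verified there only for linear maps. Their Theorem 4 is stated for all ST compressors, at the cost of observer states.

This paper keeps the flow of \cite[Theorem 3]{Ren} and extends its convergence theory to nonlinear and discontinuous compressors. The contributions are as follows.
\begin{itemize}
\item For compressors with a convex potential, contraction on two nodes is equivalent to contraction on any connected graph (Theorem \ref{th:two}). The resulting convergence theorem (Theorem \ref{th:main}) contains \cite[Theorem 3]{Ren}, weakens strong convexity and improves the dependence of the rate on the condition number.
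\item A nonlinear persistent excitation condition is necessary for every such compressor. It is also sufficient if the compressor is Lipschitz on time average (Theorem \ref{th:iff}). This extends the linear criterion of \cite{Scalar}.
\item Directly applied Top-$k$ converges exactly with $\lceil d/k\rceil$ bases, and this number is optimal in continuous and in discrete time (Theorems \ref{th:top} and \ref{th:euler}).
\item If the encoder and decoder may be changed in a memoryless way, no ST compressor needs the observer states of \cite[Theorem 4]{Ren} (Theorem \ref{th:all}).
\end{itemize}

Section \ref{sec:prob} states the problem and defines the compressors. Sections \ref{sec:cons} and \ref{sec:pd} treat consensus and primal-dual flows, Section \ref{sec:disc} treats their discretization, and Section \ref{sec:concl} concludes. The proofs are in the appendices.

\medskip\noindent\textbf{Notations.} The norm $\|\cdot\|$ is Euclidean, $\mathbf e_l$ is the $l$-th basis vector, $\one$ is the all-ones vector, $\mathbb I$ is an indicator, and $\partial$ is the convex subdifferential in the first argument. For $x=(x_1,\dots,x_n)\in\R^{nd}$, the vector $x_\perp$ is obtained by subtracting the average of the blocks from each block. For $a\in\R^d$ and an index set $S$, the vector $a_S$ agrees with $a$ on $S$ and is zero elsewhere.

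\section{Problem Formulation}\label{sec:prob}

\subsection{Distributed Optimization}

There are $n\ge2$ agents. Agent $i$ knows $f_i:\R^d\to\R$, and the goal is to minimize $f=\frac1n\sum_if_i$.

\begin{assumption}\label{as:f}
Each $\nabla f_i$ is $L_f$-Lipschitz, and $f^*=\inf f$ is finite. For some $\mu\in(0,L_f]$, the Polyak--\L{}ojasiewicz inequality $\|\nabla f\|^2\ge2\mu(f-f^*)$ holds on $\R^d$.
\end{assumption}

The inequality holds if $f$ is $\mu$-strongly convex. The $f_i$ need not be convex.

\begin{assumption}\label{as:g}
The weighted communication graph is undirected and connected.
\end{assumption}

Its Laplacian $\Lb$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$ and orthonormal eigenvectors $q_l=(q_{l1},\dots,q_{ln})$. We study the directly compressed flow of \cite{Ren},
\begin{equation}\label{pd}
\begin{aligned}
\dot x_i&=-\sum_j\Lb_{ij}\Cb(x_j,t)-\beta v_i-\eta\nabla f_i(x_i),\\
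\dot v_i&=\beta\sum_j\Lb_{ij}\Cb(x_j,t),
\end{aligned}
\end{equation}
where $\beta,\eta>0$ and initially $\sum_iv_i=0$. A compressor $\Cb:\R^d\times\R_+\to\R^d$ is always assumed to be Borel, and bounded on bounded subsets of $\R^d$ uniformly in $t$.

\subsection{Incremental Spatio-Temporal Compressors}

Following \cite{Ren}, $\Cb$ is an \emph{ST compressor} if $\|\Cb(a,t)\|\le L_c\|a\|$ and the system $\dot e=-\kappa_0\Cb(e,t)$ is uniformly globally exponentially stable for some $\kappa_0>0$. In discrete time the system is $e(t+1)=e(t)-\kappa_0\Cb(e(t),t)$. A continuous-time ST compressor is \emph{strong} if it is globally Lipschitz, uniformly in $t$, and stability holds for all $\kappa_0>0$.

The stability requirement concerns only the origin. Under direct compression the states gather at an unknown point, so we test the compressor around every point.

\begin{definition}
A compressor $\Cb$ is a \emph{potential compressor} if $\Cb(a,t)\in\partial\Phi(a,t)$ for all $(a,t)$, where $\Phi(\cdot,t):\R^d\to\R$ is convex and $\Phi(0,t)=0$.
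\end{definition}

Examples are the scalarization compressor $\psi(t)\psi(t)^Ta$ and all coordinatewise nondecreasing quantizers. So is any rule that returns a nearest point of a nonempty closed set $\mathcal K$. Its potential is Asplund's function \cite{Asplund},
\begin{equation}\label{asp}
\Phi(a)=\max_{c\in\mathcal K}\big(\ip ca-\tfrac12\|c\|^2\big).
\end{equation}
Top-$k$ and the scaled sign $\frac{\|a\|_1}{d}\mathrm{sgn}(a)$, with $\mathrm{sgn}(0)=1$, are of this kind.

For a potential compressor, a \emph{solution} is an absolutely continuous function that satisfies the equations almost everywhere, with each $\Cb(x_j,t)$ replaced by some $g_j\in\partial\Phi(x_j,t)$. This includes all Carath\'eodory, Filippov and Krasovskii solutions. The resulting inclusion is locally bounded and upper semicontinuous in the state, has compact convex values, and has a selection measurable in time. Hence solutions exist and can be continued while they remain bounded \cite[\S7]{Filippov}. Our convergence results hold for every solution.

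For a center $m\in\R^d$, put
\[
J(e,m,t)=\tfrac12\big[\Phi(m+e,t)+\Phi(m-e,t)\big]-\Phi(m,t).
\]
Two nodes at $m\pm e$, joined by an edge of weight $1/2$, induce the system
\begin{equation}\label{ind}
\dot e\in-\partial J(e,m(t),t)=-\tfrac12\big[\partial\Phi(m(t)+e,t)-\partial\Phi(m(t)-e,t)\big].
\end{equation}

\begin{definition}
Let $T,\epsilon>0$ and $\delta\in(0,1)$. A system with state $e$ and a measurable center path $m(\cdot)$ is \emph{$(T,\epsilon,\delta)$-contractive} if, for every $t_0\ge0$,
\[
\|e(t_0+T)\|^2\le(1-\delta)\|e(t_0)\|^2
\]
whenever $m$ stays in a closed ball of radius $\epsilon\|e(t_0)\|$ during $[t_0,t_0+T]$. A potential compressor is an \emph{incremental spatio-temporal (IST) compressor} if \eqref{ind} is contractive for some $(T,\epsilon,\delta)$.
\end{definition}

The definition involves neither a graph nor continuity. It can often be checked through
\[
I_{t,T}(a,a')=\int_t^{t+T}\ip{\Cb(a,\tau)-\Cb(a',\tau)}{a-a'}\,d\tau .
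\]
We call a potential compressor \emph{persistently exciting} if \eqref{low} holds, and \emph{Lipschitz on average} if \eqref{up} holds:
\begin{align}
I_{t,T}(a,a')&\ge\alpha_1\|a-a'\|^2\quad\text{for all }a,a',t,\label{low}\\
I_{t,T}(a,a')&\le\alpha_2\|a-a'\|^2\quad\text{for all }a,a',t.\label{up}
\end{align}
Here $T,\alpha_1,\alpha_2$ are positive constants. The integrand is nonnegative, so \eqref{up} for one $T$ implies it for every $T$, with another $\alpha_2$. For the scalarization compressor, the two conditions are the classical bounds on $\int\psi\psi^T$ \cite{Anderson,Scalar}.

\begin{example}
The \textbf{dithered flooring compressor}, with any fixed $\Delta>0$, is
\[
\Cb_1(a,t)=\Delta\big\lfloor a/\Delta+(t-\lfloor t\rfloor)\one\big\rfloor .
\]
\end{example}

\begin{example}
The \textbf{one-bit compressor} is
\[
\Cb_2(a,t)=\dot\chi(t)\big(\mathbb I\{a_l>\chi(t)\}-\mathbb I\{0>\chi(t)\}\big)\mathbf e_l,
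\]
where $\chi(t)=-\cot(\pi t)$ and $l=1+(\lfloor t\rfloor\bmod d)$. It is zero at integer times. The message is the bit $\mathbb I\{a_l>\chi(t)\}$, and $\|\Cb_2(a,t)\|\le\pi(1+\|a\|^2)$.
\end{example}

\begin{example}
Let $1\le k<d$, and let $R_0,\dots,R_{N-1}$ be orthogonal matrices. The \textbf{cyclic Top-$k$ compressor} is
\[
\Cb_3(a,t)=R_j^T\,\mathrm{Top}_k(R_ja),\qquad j=\lfloor t\rfloor\bmod N,
\]
where $\mathrm{Top}_k$ keeps $k$ entries of largest absolute value. We call the matrices \emph{spanning} if every choice of $k$ rows from each of them spans $\R^d$.
\end{example}

\begin{proposition}\label{pr:ex}
a). A potential compressor satisfying \eqref{low} and \eqref{up} is IST. In particular, $\Cb_1$ and $\Cb_2$ are IST.
b). If the matrices are spanning, then $\Cb_3$ is IST.
\end{proposition}

\noindent\textbf{Problem of Interest.}
\begin{itemize}
\item[Q1).] Which compressors make \eqref{pd} converge exponentially on all connected graphs?
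\item[Q2).] Can compressors that fail this test be made to pass it without adding states?
\end{itemize}

\section{Directly Compressed Consensus Flows}\label{sec:cons}

Consider the consensus flow with a locally bounded measurable input $u$,
\begin{equation}\label{cons}
\dot x_i=-\sum_j\Lb_{ij}\Cb(x_j,t)+u_i .
\end{equation}

\subsection{From Two Nodes to Every Graph}

Let $m=\frac1n\sum_ix_i$, and let $\xi_l=\lambda_l^{-1/2}\sum_iq_{li}x_i$ for $l=2,\dots,n$. Then
\[
x_i-m=y_i(\xi):=\sum_{l\ge2}\sqrt{\lambda_l}\,q_{li}\xi_l,\qquad
\sqrt{\lambda_2}\|\xi\|\le\|x_\perp\|\le\sqrt{\lambda_n}\|\xi\|.
\]
For a potential compressor, set $\En(\xi,m,t)=\sum_i[\Phi(m+y_i(\xi),t)-\Phi(m,t)]$. Its subgradients are the vectors $(\sqrt{\lambda_l}\sum_iq_{li}g_i)_{l\ge2}$ with $g_i\in\partial\Phi(x_i,t)$. Hence, apart from the input, the disagreement obeys
\begin{equation}\label{dis}
\dot\xi\in-\partial\En(\xi,m(t),t).
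\end{equation}
This is the graph version of the $H^{-1}$ gradient structure of nonlinear diffusion \cite{Brezis}. Put
\[
\theta=\min\Big\{\frac1{2\sqrt{n\lambda_n}},\ \frac{\sqrt{\lambda_2}}n\Big\}<1 .
\]

\begin{theorem}\label{th:two}
Let Assumption \ref{as:g} hold, and let $\Cb$ be a potential compressor. Then \eqref{dis} is contractive if and only if $\Cb$ is IST. If \eqref{ind} is $(T,\epsilon,\delta)$-contractive, then \eqref{dis} is $(T,\epsilon_G,\delta_G)$-contractive with
\[
\epsilon_G=\theta\epsilon/\sqrt{2n},\qquad\delta_G=\theta^2\delta^2/64 .
\]
\end{theorem}

\begin{remark}
The commutation condition of \cite{Ren} reads
\begin{equation}\label{comm}
\sum_{l\ge2}\Big\|\Cb\Big(\sum_iq_{li}x_i,t\Big)-\sum_iq_{li}\Cb(x_i,t)\Big\|^2\le\delta_0^2\|x_\perp\|^2,
\end{equation}
where $\delta_0$ lies below a threshold depending on the graph and the compressor. It asks the network vector field to be close to a decoupled one. We compare energies instead. By convexity alone, $\En$ and $\sum_lJ(\xi_l)$ bound each other after a dilation by $\theta$. Lemma \ref{le:comp} shows that this is enough to transfer contraction, even when the vector fields are far apart.
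\end{remark}

\subsection{Consensus with Inputs}

\begin{theorem}\label{th:iss}
Let Assumption \ref{as:g} hold, and suppose that one of the following holds.
\begin{itemize}
\item[a).] $\Cb$ is IST.
\item[b).] $\Cb$ is globally Lipschitz, uniformly in $t$, and there are $B,\omega_0>0$ such that all solutions of \eqref{cons} with $u=0$ satisfy $\|x_\perp(t)\|\le B\exp(-\omega_0(t-t_0))\|x_\perp(t_0)\|$ for $t\ge t_0$.
\end{itemize}
Then there are $K\ge1$ and $\omega>0$ such that all solutions of \eqref{cons} satisfy
\begin{equation}\label{iss}
\|x_\perp(t)\|\le K\exp(-\omega(t-t_0))\|x_\perp(t_0)\|+K\int_{t_0}^t\exp(-\omega(t-\tau))\|u(\tau)\|\,d\tau .
\end{equation}
In case a), one can take $\omega=\delta_G/(2T)$ and $K=2\sqrt{\lambda_n}\big(\lambda_2^{-1/2}+(\sqrt n\,\epsilon_G)^{-1}\big)$.
\end{theorem}

The Lyapunov inequality in the proof of \cite[Theorem 1]{Ren} shows that a strong ST compressor satisfying \eqref{comm} belongs to case b).

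\section{Directly Compressed Primal-Dual Flows}\label{sec:pd}

\subsection{Exponential Convergence}

Write $X=(x,v)$ and $\Fb(x)=(\nabla f_1(x_1),\dots,\nabla f_n(x_n))$. For a minimizer $s^*$ of $f$, write $X^*=(\one\otimes s^*,-\frac\eta\beta\Fb(\one\otimes s^*))$.

\begin{theorem}\label{th:main}
Let Assumptions \ref{as:f} and \ref{as:g} hold, and let $\Cb$, $K$ and $\omega$ be as in Theorem \ref{th:iss}. Choose
\[
0<\beta^2\le\frac{\omega}{20K^2},\qquad0<\eta\le\frac{\beta^2}{2L_f},
\]
and put $\gamma=\eta\mu/2$. Then every solution of \eqref{pd} extends to all times and satisfies
\[
\|x_i(t)-s^*\|^2=\mathcal O(\exp(-\gamma t)),\qquad i=1,\dots,n,
\]
for some minimizer $s^*$ of $f$. If $f$ is $\mu$-strongly convex, then
\begin{equation}\label{uges}
\|X(t)-X^*\|^2\le c_0\exp(-\gamma(t-t_0))\|X(t_0)-X^*\|^2,\qquad t\ge t_0\ge0,
\end{equation}
where $c_0$ depends only on $K$, $\beta$ and $\mu/L_f$.
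\end{theorem}

\begin{remark}
Case b) contains \cite[Theorem 3]{Ren}. Case a) applies on all connected graphs at once and allows discontinuous compressors. The largest admissible gains give
\[
\gamma=\frac{\omega}{80K^2}\cdot\frac{\mu}{L_f},
\]
and they do not depend on $\mu$. The proofs of \cite[Theorems 3 and 4]{Ren} take $\eta=\mathcal O(\mu^2)$, so they certify a rate of order at most $\mu^3$ as $\mu\to0$ with the other data fixed. Linear dependence on the condition number \cite{Kovalev,LEAD} and convergence under the Polyak--\L{}ojasiewicz inequality \cite{Yi} were known for algorithms with extra states.
\end{remark}

\subsection{A Necessary and Sufficient Condition}

\begin{theorem}\label{th:iff}
For a potential compressor $\Cb$, consider the following statements.
\begin{itemize}
\item[i).] $\Cb$ is IST.
\item[ii).] For every graph satisfying Assumption \ref{as:g} and all $0<\mu\le L_f$, there are $\beta,\eta,c_0,\gamma>0$ such that \eqref{uges} holds whenever the $\nabla f_i$ are $L_f$-Lipschitz and $f$ is $\mu$-strongly convex.
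\item[iii).] For one such graph, there are $\beta,\eta,c_0,\gamma>0$ such that \eqref{uges} holds for all the problems $f_1=\dots=f_n=\frac12\|\cdot-s\|^2$, $s\in\R^d$.
\item[iv).] $\Cb$ is persistently exciting.
\end{itemize}
Then i) $\Rightarrow$ ii) $\Rightarrow$ iii) $\Rightarrow$ iv). If $\Cb$ is Lipschitz on average, all four statements are equivalent.
\end{theorem}

A time-invariant compressor satisfying \eqref{low} is injective. Thus a potential compressor that discards information has to vary in time. For Top-$k$, the amount of variation needed can be determined exactly.

\begin{theorem}\label{th:top}
Let Assumption \ref{as:g} hold, and let $\Cb=\Cb_3$.
\begin{itemize}
\item[a).] If $N\ge\lceil d/k\rceil$, then Haar-almost every tuple $(R_0,\dots,R_{N-1})$ is spanning. Theorem \ref{th:main} applies to every spanning tuple.
\item[b).] If $N<\lceil d/k\rceil$, then for every tuple there are strongly convex quadratics $f_i$ for which \eqref{pd} has a constant solution with $v=0$ and $x_1\ne s^*$, for all $\beta,\eta>0$.
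\end{itemize}
\end{theorem}

\subsection{General ST Compressors without Observers}

Let $\Cb$ be constant in time on each interval $[j,j+1)$. This covers time-invariant compressors, and discrete-time compressors held between sampling times. Its \emph{codebook} $\mathcal K_j$ is the closure of $\Cb(\R^d,j)$. Let $Q_j(a)$ be a point of $\mathcal K_j$ nearest to $a$, with any Borel rule for ties.

Fix a $1$-periodic Borel schedule $t\mapsto(\varrho(t),R(t))\in(0,1]\times O(d)$ that maps Lebesgue measure on $[0,1)$ to the product of the uniform and Haar measures. It exists because every Borel probability measure on a Polish space is a Borel image of Lebesgue measure. Agent $i$ transmits the codeword nearest to $\varrho(t)R(t)x_i$, and the receivers undo the change of coordinates. The resulting compressor is
\begin{equation}\label{mod}
\widetilde\Cb(a,t)=\varrho(t)^{-1}R(t)^TQ_{\lfloor t\rfloor}\big(\varrho(t)R(t)a\big).
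\end{equation}

\begin{theorem}\label{th:all}
\begin{itemize}
\item[a).] Let $\Cb$ be an ST compressor, in continuous or discrete time, that is constant on each $[j,j+1)$. Then $\widetilde\Cb$ is IST.
\item[b).] For an arbitrary continuous-time ST compressor $\Cb$, there is an IST compressor whose message at each time $t$ can be sent as one output of $\Cb(\cdot,t)$.
\end{itemize}
In both cases, Theorem \ref{th:main} gives exponential convergence on every connected graph with only the states $(x_i,v_i)$.
\end{theorem}

\begin{remark}
Neither part assumes that $\Cb$ is continuous or has a potential. In a), one schedule serves all compressors, graphs and objectives. If $\Cb$ is already a nearest-codeword rule, only the coordinates change. Otherwise, the encoder is also replaced by $Q_j$. Part b) is cruder, since it uses $\Cb$ only to carry the bit of Example 2.

Smoothing a nonlinearity by dither is classical \cite{Zames}, and dither has been used in quantized consensus \cite{Aysal}. Shared rotations, and the fact that rotational averages are radial, are used in mean estimation \cite{Suresh,Drive}. The additional uniform scaling in \eqref{mod} makes the average Lipschitz and strongly monotone for every ST codebook.
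\end{remark}

\section{Discrete Implementations}\label{sec:disc}

For a step $h$ with $1/h\in\mathbb N$, the Euler scheme on the grid $t\in h\mathbb N$ is
\begin{equation}\label{euler}
\begin{aligned}
x_i(t+h)&=x_i(t)-h\Big(\sum_j\Lb_{ij}\Cb(x_j(t),t)+\beta v_i(t)+\eta\nabla f_i(x_i(t))\Big),\\
v_i(t+h)&=v_i(t)+h\beta\sum_j\Lb_{ij}\Cb(x_j(t),t),
\end{aligned}
\end{equation}
with $\sum_iv_i(0)=0$. This is Algorithm 1 of \cite{Ren} with both stepsizes equal to $h$. We need regularity of the compressor only relative to the optimum.

\begin{theorem}\label{th:euler}
In the setting of Theorem \ref{th:main}, let $f$ be $\mu$-strongly convex. Suppose that $\Cb$ is constant in time on each $[j,j+1)$ and that, for some $\Lambda$,
\begin{equation}\label{calm}
\|\Cb(a,t)-\Cb(s^*,t)\|\le\Lambda\|a-s^*\|\quad\text{for all }a,t.
\end{equation}
Then there are $h^*,c_1>0$ such that, for all $h\le h^*$ and all initial states, \eqref{euler} satisfies
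\[
\|X(t)-X^*\|^2\le c_1\exp(-\gamma t/2)\|X(0)-X^*\|^2 .
\]
For each such problem and $N\ge\lceil d/k\rceil$, this applies to $\Cb_3$ with almost every tuple of matrices. For $N<\lceil d/k\rceil$, the constant solution in Theorem \ref{th:top} b) is also a fixed point of \eqref{euler}.
\end{theorem}

For $\Cb_3$, our bound on $\Lambda$, and hence $h^*$, depends on how close $s^*/\|s^*\|$ is to a tie in one of the bases.

\section{Conclusion}\label{sec:concl}

For compressors with a convex potential, direct compression can be certified on two nodes. This gives an exact criterion for compressors that are Lipschitz on average, a sharp threshold for Top-$k$, and flows without observers for all ST codebooks.

The continuous-time results do not bound the number of bits per unit time, because switching times carry information and sliding motions are allowed. The schedule in Theorem \ref{th:all} is only measurable, and Theorem \ref{th:euler} does not cover it or the quantizers $\Cb_1$ and $\Cb_2$. We have not optimized the dependence of the rates on the graph. An exact criterion for compressors without a potential remains open.

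\appendix

\section{Proof of Proposition \ref{pr:ex}}

The function $J(\cdot,m,t)$ is even, convex and nonnegative, and it vanishes at $0$. Hence $\|e\|$ is nonincreasing along \eqref{ind}. Both parts follow the classical excitation argument \cite{Anderson}: a trajectory that dissipates little moves little, and one that moves little must dissipate. The bounds on the motion need new proofs because $\Cb$ is discontinuous.

\medskip\noindent\emph{Proof of a).} Put $A=d^2\alpha_2$ and $\epsilon=\alpha_1/(72(1+A)^2)<1/72$. Let $e_0=e(t_0)$ and $\rho=\|e_0\|>0$. Suppose that $p(t)=m(t)-m_0$ satisfies $\|p(t)\|\le\epsilon\rho$. All time integrals below are over $[t_0,t_0+T]$. Define the nonnegative convex function
\[
\begin{aligned}
\phi(w,t)&=\Phi(m_0+w,t)-\Phi(m_0,t)-\ip{\Cb(m_0,t)}w\\
&=\int_0^1\ip{\Cb(m_0+\sigma w,t)-\Cb(m_0,t)}w\,d\sigma,
\end{aligned}
\]
and let $M(r,t)=\max_{\|w\|\le r}\phi(w,t)$. The ball of radius $r$ lies in the convex hull of the $2d$ points $\pm\sqrt d\,r\mathbf e_l$. Therefore \eqref{low} and \eqref{up} give
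\begin{equation}\label{phi}
\frac{\alpha_1}2\|w\|^2\le\int\phi(w,t)\,dt\le\frac{\alpha_2}2\|w\|^2,\qquad\int M(r,t)\,dt\le Ar^2 .
\end{equation}
Suppressing $m$ and $t$, we have $J(w)=\frac12[\phi(p+w)+\phi(p-w)]-\phi(p)$.

Let $D=\int\ip{-\dot e}e\,dt=\frac12(\rho^2-\|e(t_0+T)\|^2)$. By convexity, $D\ge\int J(e)\,dt$. Suppose that $D\le\epsilon^2\rho^2$. For $\|w\|\le\epsilon\rho$, the subgradient inequality gives
\[
\ip{-\dot e}w\le\ip{-\dot e}e+J(w)\le\ip{-\dot e}e+M(2\epsilon\rho,t).
\]
Maximizing over $w$ and integrating yields $\int\|\dot e\|\,dt\le(1+4A)\epsilon\rho$.

Thus $p\pm e$ is within $(2+4A)\epsilon\rho$ of $\pm e_0$. These points lie in the ball of radius $2\rho$. On that ball, the nonnegative convex function $\phi$ has Lipschitz constant at most $M(3\rho,t)/\rho$. Consequently,
\[
J(e)\ge\tfrac12[\phi(e_0)+\phi(-e_0)]-(2+4A)\epsilon M(3\rho,t)-M(\epsilon\rho,t).
\]
Integrating and using \eqref{phi}, we obtain
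\[
\frac{\alpha_1}2\le\epsilon^2+9A(2+4A)\epsilon+A\epsilon^2<36(1+A)^2\epsilon=\frac{\alpha_1}2 .
\]
This is a contradiction, so \eqref{ind} is $(T,\epsilon,2\epsilon^2)$-contractive.

The compressors $\Cb_1$ and $\Cb_2$ are coordinatewise nondecreasing, and
\[
\int_t^{t+1}\Cb_1(a,\tau)\,d\tau=\int_t^{t+d}\Cb_2(a,\tau)\,d\tau=a .
\]
So both satisfy \eqref{low} and \eqref{up} with $\alpha_1=\alpha_2=1$.

\medskip\noindent\emph{Proof of b).} The center path may be any bounded measurable path. Take $T=N+1$ and $D=\|e(t_0)\|^2-\|e(t_0+T)\|^2$. Define the $1$-Lipschitz functions $\nu_j(e)=\min_{|S|=k}\|(R_je)_S\|$. The spanning property and compactness give
\[
\sigma:=\min_{\|e\|=1}\max_j\nu_j(e)>0 .
\]

Consider a subinterval on which $R_j$ is used, and work in the coordinates given by $R_j$. The potential is $\frac12\max_{|S|=k}\|a_S\|^2$. Put $a=m+e$ and $b=m-e$. Then $-2\dot e$ is a convex combination of vectors $a_S-b_{S'}$, where $S$ and $S'$ are Top-$k$ index sets of $a$ and $b$.

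\emph{Dissipation.} We have the identity
\[
\begin{aligned}
2\ip{a_S-b_{S'}}{a-b}={}&\|(a-b)_S\|^2+\|(a-b)_{S'}\|^2\\
&+\big(\|a_S\|^2-\|a_{S'}\|^2\big)+\big(\|b_{S'}\|^2-\|b_S\|^2\big).
\end{aligned}
\]
The last two terms are nonnegative. Since $a-b=2e$, it follows that
\begin{equation}\label{topdiss}
-\frac d{dt}\|e\|^2\ge2\nu_j(e)^2 .
\end{equation}

\emph{Motion.} We claim that every odd nondecreasing $p:\R\to\R$ satisfies
\begin{equation}\label{acc}
\sum_lp(a_l-b_l)\,(a_S-b_{S'})_l\ge0 .
\end{equation}
This is a form of complete accretivity \cite{BC}. Indices in $S\cap S'$ contribute nonnegative terms. Pair the indices $l\in S\setminus S'$ bijectively with the indices $l'\in S'\setminus S$, and put $c=|a_l|-|b_{l'}|$. Since $|b_l|\le|b_{l'}|$ and $|a_{l'}|\le|a_l|$,
\[
p(a_l-b_l)a_l+p(b_{l'}-a_{l'})b_{l'}\ge p(c)|a_l|+p(-c)|b_{l'}|=p(c)c\ge0 .
\]
This proves \eqref{acc}. For an even convex $\psi:\R\to\R$, take $p(r)$ to be the mean of the one-sided derivatives of $\psi$ at $r/2$. Then \eqref{acc} shows that $\sum_l\psi(e_l)$ is nonincreasing.

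Let $t_1$ be the start of the subinterval, and let $Z=\{\pm e_l(t_1):1\le l\le d\}$. Between consecutive points $z<z'$ of $Z$, put $\psi(r)=r^2+(r-z)(z'-r)$, the linear interpolant of $r^2$. Elsewhere put $\psi(r)=r^2+\mathrm{dist}(r,Z)^2$. This function is even and convex, equals $r^2$ on $Z$, and is at least $r^2+\mathrm{dist}(r,Z)^2$. Hence
\[
\sum_l\mathrm{dist}(e_l(t),Z)^2\le\|e(t_1)\|^2-\|e(t)\|^2\le D .
\]
By continuity, each $e_l$ stays in one component of the closed $\sqrt D$-neighborhood of $Z$. Such a component has length at most $4d\sqrt D$. So $\|e(t)-e(t_1)\|\le4d^{3/2}\sqrt D$ on the subinterval.

The window consists of at most $N+2$ such subintervals and contains a full unit interval for every $j$. Choose $j$ with $\nu_j(e(t_0))\ge\sigma\|e(t_0)\|$. By \eqref{topdiss}, there is a time in the window with $\nu_j(e(t))\le\sqrt D$. Therefore
\[
\sigma\|e(t_0)\|\le\big(1+4(N+2)d^{3/2}\big)\sqrt D .
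\]
This gives contraction with $\delta=\sigma^2/(25(N+2)^2d^3)$ and any $\epsilon$.\hfill$\square$

\section{Proof of Theorem \ref{th:two}}

The following lemma modifies the usual contraction estimate for a convex gradient flow. Its proof was suggested by the variational principle of Brezis and Ekeland \cite{BE}.

\begin{lemma}\label{le:comp}
Let $\theta,\delta\in(0,1)$, and let $E_1(\cdot,t),E_2(\cdot,t)$ be finite convex functions with
\[
E_1(\theta w,t)\le E_2(w,t),\qquad E_2(\theta w,t)\le E_1(w,t)\quad\text{for all }w,t.
\]
Let $\dot\xi\in-\partial E_1(\xi,t)$ and $\dot w\in-\partial E_2(w,t)$ on $[t_0,t_1]$, with $w(t_0)=\theta\xi(t_0)$. If $\|w(t_1)\|^2\le(1-\delta)\|w(t_0)\|^2$, then
\[
\|\xi(t_1)\|^2\le(1-\theta^2\delta^2/16)\|\xi(t_0)\|^2 .
\]
\end{lemma}

\noindent\emph{Proof.} Let $P=(1-\theta^2)\|\xi\|^2+\|w-\theta\xi\|^2$. The subgradient inequalities give
\[
\begin{aligned}
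\tfrac12\dot P&=\ip{-\dot\xi}{\theta w-\xi}+\ip{-\dot w}{\theta\xi-w}\\
&\le E_1(\theta w)-E_1(\xi)+E_2(\theta\xi)-E_2(w)\le0 .
\end{aligned}
\]
If $\xi(t_0)=0$, then $P\equiv0$ and we are done. Otherwise let $r=\|\xi(t_1)\|/\|\xi(t_0)\|$. The claim is immediate if $r\le1-\delta/4$. If $r>1-\delta/4$, then $\|w(t_1)\|\le(1-\delta/2)\theta\|\xi(t_0)\|$ implies
\[
\|w(t_1)-\theta\xi(t_1)\|\ge\tfrac14\theta\delta\|\xi(t_0)\|.
\]
Now $P(t_1)\le P(t_0)$ gives $(1-\theta^2)(1-r^2)\ge\theta^2\delta^2/16$.\hfill$\square$

\medskip
Fix $m$ and $t$, and put $\mathcal J(\xi)=\sum_{l\ge2}J(\xi_l)$. We claim that
\begin{equation}\label{equiv}
\En(\theta\xi)\le\mathcal J(\xi),\qquad\mathcal J(\theta\xi)\le\En(\xi).
\end{equation}
Let $\phi(w)=\Phi(m+w,t)-\Phi(m,t)-\ip{\Cb(m,t)}w\ge0$, and write $y_i=y_i(\xi)$. Since $\sum_iy_i=0$, we have $\En(\xi)=\sum_i\phi(y_i)$. Also $J(w)=\frac12[\phi(w)+\phi(-w)]$. As $\phi(0)=J(0)=0$, Jensen's inequality applies to both functions with nonnegative weights of sum at most one.

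Both $\sum_l|q_{li}|$ and $\sum_i|q_{li}|$ are at most $\sqrt n$. Since $J$ is even and $\theta\sqrt{n\lambda_n}\le1/2$,
\[
\En(\theta\xi)\le2\sum_iJ(\theta y_i)\le2\theta\sum_i\sum_{l\ge2}\sqrt{\lambda_l}\,|q_{li}|\,J(\xi_l)\le\mathcal J(\xi).
\]
For the other inequality, write
\[
\pm\theta\xi_l=\theta\lambda_l^{-1/2}\sum_i(1\pm q_{li})y_i .
\]
The weights are nonnegative, and their sum is $\theta n\lambda_l^{-1/2}\le1$. Apply $\phi$ and average over the two signs. This gives $J(\theta\xi_l)\le\theta\lambda_l^{-1/2}\En(\xi)\le\En(\xi)/n$. Summing over $l$ proves \eqref{equiv}.

Suppose that \eqref{ind} is $(T,\epsilon,\delta)$-contractive. Let $\xi$ solve \eqref{dis} with $m$ in a ball of radius $\epsilon_G\|\xi(t_0)\|$. Let $w$ be the gradient flow of $\mathcal J$ with the same center path and with $w(t_0)=\theta\xi(t_0)$. Each block $w_l$ solves \eqref{ind}. The blocks with $\|w_l(t_0)\|\ge\|w(t_0)\|/\sqrt{2n}$ carry at least half of $\|w(t_0)\|^2$. For each of them, the radius is at most $\epsilon\|w_l(t_0)\|$. The other blocks do not grow. Thus
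\[
\|w(t_0+T)\|^2\le(1-\delta/2)\|w(t_0)\|^2,
\]
and Lemma \ref{le:comp} gives $\delta_G=\theta^2\delta^2/64$.

Conversely, let \eqref{dis} be $(T,\epsilon',\delta')$-contractive. If $e$ solves \eqref{ind}, then $(e,0,\dots,0)$ is a gradient flow of $\mathcal J$. Lemma \ref{le:comp}, with $E_1=\mathcal J$ and $E_2=\En$, shows that \eqref{ind} is $(T,\theta\epsilon',\theta^2\delta'^2/16)$-contractive.\hfill$\square$

\section{Proof of Theorem \ref{th:iss}}

\emph{Case a).} Along \eqref{cons}, we have $\|\dot m\|\le\|u\|/\sqrt n$, and $\xi$ solves \eqref{dis} with an added input of norm at most $\|u\|/\sqrt{\lambda_2}$. Take an interval $[t_1,t_2]$ of length at most $T$, and put $U=\int_{t_1}^{t_2}\|u\|$. Let $\xi^0$ solve \eqref{dis} from $\xi(t_1)$ with the same path $m$. Monotonicity of $\partial\En$ gives $\|\xi-\xi^0\|\le U/\sqrt{\lambda_2}$. Also, $\|\xi^0\|$ is nonincreasing because $0$ minimizes $\En$.

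Suppose that the interval has length $T$. If $U/\sqrt n\le\epsilon_G\|\xi(t_1)\|$, Theorem \ref{th:two} gives $\|\xi^0(t_2)\|\le\exp(-\omega T)\|\xi(t_1)\|$. Otherwise, $\|\xi^0(t_2)\|\le\|\xi(t_1)\|\le U/(\sqrt n\,\epsilon_G)$. With $K_1=\lambda_2^{-1/2}+(\sqrt n\,\epsilon_G)^{-1}$, both cases give
\[
\|\xi(t_2)\|\le\exp(-\omega T)\|\xi(t_1)\|+K_1U .
\]
On a shorter interval, the same inequality holds without the exponential factor.

Split $[t_0,t]$ into an initial interval of length less than $T$, followed by $r$ intervals of length $T$. Let $U_0,\dots,U_r$ be their input integrals. Iteration gives
\[
\|\xi(t)\|\le\exp(-\omega rT)\|\xi(t_0)\|+K_1\sum_{j=0}^r\exp(-\omega(r-j)T)\,U_j .
\]
Every $\tau$ in interval $j$ satisfies $t-\tau\le(r-j+1)T$, and $\exp(\omega T)\le2$. Returning to $x_\perp$ proves \eqref{iss} with $K=2\sqrt{\lambda_n}K_1$.

\medskip\noindent\emph{Case b).} Let $L_c$ be the Lipschitz constant. Choose $T>0$ with $B\exp(-\omega_0T)\le\exp(-1/2)$, and put $\omega=1/(2T)$. On an interval of length at most $T$, Gr\"onwall's inequality bounds the distance between the forced and unforced solutions from the same point by $\exp(\lambda_nL_cT)U$. So $\|x_\perp\|$ satisfies the recursion above on full intervals, with $K_1=\exp(\lambda_nL_cT)$. On the initial interval it satisfies it with the factor $B$ in place of the exponential. The same summation proves \eqref{iss}.\hfill$\square$

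\section{Proof of Theorem \ref{th:main}}\label{app:main}

Put $b=\beta^2$ and $\ell=\eta L_f$, so that $\ell\le b/2$ and $20K^2b\le\omega$. The sum $\sum_iv_i$ remains zero, and $x$ solves \eqref{cons} with $u=-\beta v-\eta\Fb(x)$. Let $Y$ be the right-hand side of \eqref{iss}. Then
\[
\|x_\perp\|\le Y,\qquad\dot Y=-\omega Y+K\|u\|,\qquad Y(t_0)=K\|x_\perp(t_0)\|.
\]
As in \cite{Ren}, we use the fact that the compressor cancels from the derivative of $x_\perp+v/\beta$, which equals $u_\perp$. Define
\[
z=x_\perp+\frac v\beta+\frac\eta b\,\Fb(\one\otimes m)_\perp,\quad
H=\frac{\sqrt n}{L_f}\|\nabla f(m)\|,\quad
W=\frac{2n}{L_f}\big(f(m)-f^*\big).
\]
Assumption \ref{as:f} gives $(\mu/L_f)W\le H^2\le W$.

Since $\dot m=-\frac\eta n\sum_i\nabla f_i(x_i)$, we have $\sqrt n\|\dot m+\eta\nabla f(m)\|\le\ell Y$. Hence
\begin{equation}\label{W}
\sqrt n\|\dot m\|\le\ell(H+Y),\qquad\dot W\le-2\ell H^2+2\ell HY\le-\ell H^2+\ell Y^2 .
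\end{equation}
The definition of $z$ gives
\[
u=b(x_\perp-z)-\eta\big[\Fb(x)-\Fb(\one\otimes m)\big]-\eta\,\one\otimes\nabla f(m),
\]
so $\|u\|\le2bY+b\|z\|+\ell H$. The function $t\mapsto\Fb(\one\otimes m(t))$ is locally Lipschitz, and its derivative has norm at most $L_f\sqrt n\|\dot m\|$. Therefore, almost everywhere,
\[
\|\dot z+bz\|\le(b+\ell)Y+\frac{\ell^2}b(H+Y)\le2bY+\frac\ell2H .
\]
Young's inequality now yields
\begin{align}
\frac d{dt}\|z\|^2&\le-b\|z\|^2+\frac1b\Big(2bY+\frac\ell2H\Big)^2\le-b\|z\|^2+8bY^2+\frac\ell4H^2,\label{z}\\
\frac d{dt}Y^2&\le-\omega Y^2+\frac{K^2}\omega\|u\|^2\le-\omega Y^2+\frac{3b}5Y^2+\frac{3b}{20}\|z\|^2+\frac{3\ell}{40}H^2 .\label{Y}
\end{align}
Let $V=Y^2+\|z\|^2+W$. Adding \eqref{W}--\eqref{Y} and using $\omega\ge20b$, we obtain
\begin{equation}\label{V}
\dot V\le-bY^2-\frac b2\|z\|^2-\frac\ell2H^2\le-\gamma V .
\end{equation}

Since $\sqrt n\|\dot m\|\le\ell\sqrt{2V}$, the variables $m$, $x$ and $v$ remain bounded, and the solution is global. The same bound shows that $m(t)$ has a limit $s^*$, with $\|m(t)-s^*\|=\mathcal O(\exp(-\gamma t/2))$. As $W\to0$, the limit is a minimizer. Together with $\|x_\perp\|^2\le V$, this proves the first claim.

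If $f$ is $\mu$-strongly convex, write $X^*=(\one\otimes s^*,v^*)$. Then
\[
\frac{\mu}{L_f}n\|m-s^*\|^2\le W\le n\|m-s^*\|^2,\qquad
\Big\|z-x_\perp-\frac{v-v^*}\beta\Big\|\le\frac{\sqrt n}2\|m-s^*\|.
\]
Thus $V_0=\|x_\perp\|^2+\|z\|^2+W$ lies between two positive multiples of $\|X-X^*\|^2$, with constants depending only on $\beta$ and $\mu/L_f$. Since $V_0\le V$ and $V(t_0)\le K^2V_0(t_0)$, \eqref{V} implies \eqref{uges}.\hfill$\square$

\section{Proof of Theorem \ref{th:iff}}

Theorem \ref{th:main} gives i) $\Rightarrow$ ii), and iii) is a special case of ii). Under \eqref{up}, Proposition \ref{pr:ex} gives iv) $\Rightarrow$ i). It remains to prove iii) $\Rightarrow$ iv).

Fix $a\ne a'$ and $t_0$. Put $s=(a+a')/2$ and $e=(a-a')/2$, and consider the problem $f_i=\frac12\|\cdot-s\|^2$. Start the flow from
\[
m(t_0)=s,\qquad\xi(t_0)=\xi_0:=\theta(e,0,\dots,0),\qquad v(t_0)=-\frac\eta\beta x_\perp(t_0).
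\]
Then $m\equiv s$. Let $\zeta$ be obtained from $x_\perp+v/\beta$ in the same way as $\xi$ is obtained from $x_\perp$. We have
\[
\dot\xi\in-\partial\En(\xi,s,t)+r,\qquad\dot\zeta=r,\qquad r=(\beta^2-\eta)\xi-\beta^2\zeta,
\]
and $r(t_0)=0$. Put $P=\|\xi-\xi_0\|^2+\|\zeta-\zeta(t_0)\|^2$. Then $\|r\|$ is at most a constant times $\sqrt P$. The subgradient inequality, $\En\ge0$ and \eqref{equiv} give
\[
\dot P\le2\En(\xi_0,s,t)+cP\le2J(e,s,t)+cP,
\]
where $c$ depends only on $\beta$ and $\eta$. By convexity,
\[
J(e,s,t)\le\tfrac14\ip{\Cb(a,t)-\Cb(a',t)}{a-a'}.
\]

The initial distance to $X^*$ is at most a fixed multiple of $\|\xi_0\|$. By \eqref{uges}, there is therefore a $T$, independent of $a$, $a'$ and $t_0$, with $\|\xi(t_0+T)\|\le\|\xi_0\|/2$. Gr\"onwall's inequality now gives
\[
\frac{\theta^2}{16}\|a-a'\|^2=\frac{\|\xi_0\|^2}4\le P(t_0+T)\le\frac{\exp(cT)}2I_{t_0,T}(a,a').
\]
This is \eqref{low}.\hfill$\square$

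\section{Proof of Theorem \ref{th:top}}

\emph{Proof of a).} Fix $k$ row indices in each matrix, and stack the chosen rows into an $Nk\times d$ matrix $M$. The function $\det(M^TM)$ is real analytic on $O(d)^N$. Since $Nk\ge d$, suitable signed permutation matrices show that it is not identically zero on any connected component. Its zero set is therefore null. There are finitely many choices of indices, so almost every tuple is spanning. Proposition \ref{pr:ex} b) completes the proof.

\medskip\noindent\emph{Proof of b).} Choose $s$ such that, for every $j$, the entries of $R_js$ have distinct absolute values. At $s$, the compressor selects $Nk<d$ rows in total. Let $e\ne0$ be orthogonal to all of them, and small enough that the same rows are selected at $s\pm e$. Then $\Cb_3(s\pm e,t)=\Cb_3(s,t)$ for all $t$.

Set $a_1=s+e$, $a_2=s-e$ and $a_i=s$ for $i>2$, and take $f_i=\frac12\|\cdot-a_i\|^2$. Then $s^*=s$, while the right-hand side of \eqref{pd} vanishes at $x_i=a_i$, $v_i=0$.\hfill$\square$

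\section{Proof of Theorem \ref{th:all}}

By the ST property, there are an integer $N_0$ and a constant $B$ with the following property. A trajectory of the system defining that property, started with norm $\rho$, stays in the ball of radius $B\rho$ and has norm at most $\rho/2$ after time $N_0$. Its displacement is therefore at least $\rho/2$. Its velocities, or increments, are $-\kappa_0$ times outputs of $\Cb$ of norm at most $2L_cB\rho$. For generalized solutions, they lie in the closed convex hull of such vectors.

\medskip\noindent\emph{Proof of a).} One of these outputs has norm at least $\rho/(4\kappa_0N_0)$. As $\rho$ is arbitrary, there is a $c>0$ such that:
\begin{itemize}
\item[($*$)] for every $r>0$, among any $N_0$ consecutive codebooks, one contains a point with norm in $[cr,r]$.
\end{itemize}

Let $\Phi_j$ be the potential \eqref{asp} of $\mathcal K_j$. Since $0\in\mathcal K_j$,
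\[
\|Q_j(a)\|\le2\|a\|,\qquad\ip{Q_j(a)}a\ge\Phi_j(a)\ge0 .
\]
On $[j,j+1)$, the compressor $\widetilde\Cb$ has the convex potential $\varrho^{-2}\Phi_j(\varrho Ra)$, and $\|\widetilde\Cb(a,t)\|\le2\|a\|$.

Let $\vartheta$ be uniform on the unit sphere, and put
\[
h_j(r)=r^{-2}\,\mathbb E\ip{Q_j(r\vartheta)}{r\vartheta}\in[0,2].
\]
For $a\ne0$, the Haar average of $R^TQ_j(Ra)$ is fixed by every orthogonal map that fixes $a$. It is therefore parallel to $a$, and it equals $h_j(\|a\|)a$. Averaging also over $\varrho$ gives
\begin{equation}\label{avg}
\int_j^{j+1}\widetilde\Cb(a,t)\,dt=\Gamma[h_j](a),\qquad\Gamma[h](a):=\frac a{\|a\|}\int_0^{\|a\|}h(r)\,dr,
\end{equation}
where $\Gamma[h](0)=0$. The map $h\mapsto\Gamma[h]$ is linear, and $\Gamma[1]$ is the identity. For bounded measurable $h\ge0$, the map $\Gamma[h]$ is the gradient of a convex nondecreasing function of $\|a\|$, so it is monotone. Applying this to $h-\alpha$ and $\alpha'-h$ shows that $\alpha\le h\le\alpha'$ implies
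\begin{equation}\label{gam}
\alpha\|a-a'\|^2\le\ip{\Gamma[h](a)-\Gamma[h](a')}{a-a'}\le\alpha'\|a-a'\|^2 .
\end{equation}

Let $\nu=\mathbb E\max\{\vartheta_1,0\}>0$, and fix $r>0$. By ($*$), among any $N_0$ consecutive codebooks, some $\mathcal K_j$ contains a point $w$ with $c\nu r\le\|w\|\le\nu r$. Using $w$ and $0$ in \eqref{asp}, we get
\[
r^2h_j(r)\ge\mathbb E\,\Phi_j(r\vartheta)\ge\nu r\|w\|-\tfrac12\|w\|^2\ge\tfrac12c\nu^2r^2 .
\]
So the sum of any $N_0$ consecutive functions $h_j$ is everywhere at least $c\nu^2/2$.

A window of length $T=N_0+1$ contains $N_0$ consecutive unit intervals and is covered by $N_0+2$ of them. The integrand in $I_{t,T}$ is nonnegative. Thus \eqref{avg} and \eqref{gam} give \eqref{low} and \eqref{up} for $\widetilde\Cb$, with $\alpha_1=c\nu^2/2$ and $\alpha_2=2(N_0+2)$. Proposition \ref{pr:ex} a) applies.

\medskip\noindent\emph{Proof of b).} The set of times at which $\Cb(\cdot,t)\not\equiv0$ is the projection of a Borel set, so it is Lebesgue measurable. Let $A$ be a Borel subset of it with null complement in it. The trajectory above has zero velocity almost everywhere outside $A$, and its speed is at most $2\kappa_0L_cB\rho$. Hence $|A\cap[t,t+N_0]|\ge1/(4\kappa_0L_cB)$ for all $t$.

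Put $\sigma(t)=|A\cap[0,t]|$, and consider the potential compressor $\mathbb I\{t\in A\}\,\Cb_2(a,\sigma(t))$. For a sufficiently large $T$, we have $d\le\sigma(t+T)-\sigma(t)\le T$ for all $t$. The change of variables $\tau\mapsto\sigma(\tau)$ then transfers \eqref{low} and \eqref{up} from $\Cb_2$, so this compressor is IST. For $t\in A$, its bit can be sent as a zero or a nonzero output of $\Cb(\cdot,t)$. At other times no message is needed.\hfill$\square$

\section{Proof of Theorem \ref{th:euler}}

For a potential compressor, every subgradient is a convex combination of limits of gradients at nearby points of differentiability \cite[Theorem 25.6]{Rock}. At those points the gradient equals $\Cb$. Hence \eqref{calm} also holds with $\Cb(a,t)$ replaced by any element of $\partial\Phi(a,t)$.

Choose a positive integer $S$ with $c_0\exp(-\gamma S/2)\le1/2$. Interpolate the iterates linearly, and put $t_h=h\lfloor t/h\rfloor$. Since $1/h$ is an integer, $\Cb(\cdot,t_h)=\Cb(\cdot,t)$. Fix an integer $t_0$, and let
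\[
\rho=\max_{t_0\le t\le t_0+S}\|X(t)-X^*\|.
\]
The constants in $\mathcal O(\cdot)$ below do not depend on $h$, $t_0$ or the trajectory.

The Laplacian annihilates $\one\otimes\Cb(s^*,t)$, so \eqref{calm} gives $\|\dot X\|=\mathcal O(\rho)$ on this window. With $u=-\beta v-\eta\Fb(x)$, it follows that
\[
u(t)=\mathcal O(\rho),\qquad X(t)-X(t_h)=\mathcal O(h\rho),\qquad u(t)-u(t_h)=\mathcal O(h\rho).
\]

Let $x^0$ solve \eqref{cons} from $x(t_0)$ with input $u(t_h)$. It has the same average as $x$, and \eqref{iss} gives $\|x^0-\one\otimes s^*\|=\mathcal O(\rho)$. Let $g_i=\Cb(x_i(t_h),t)$, and let $g^0$ be the vector of messages along $x^0$. By \eqref{calm}, $\|g-g^0\|=\mathcal O(\rho)$. For a potential compressor, monotonicity gives $\ip{g-g^0}{x(t_h)-x^0(t)}\ge0$. In the coordinates of Section \ref{sec:cons}, we therefore have
\[
\frac12\frac d{dt}\|\xi-\xi^0\|^2=-\ip{g-g^0}{x-x^0}\le\|g-g^0\|\,\|x(t)-x(t_h)\|=\mathcal O(h\rho^2).
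\]
Thus $\|x-x^0\|=\mathcal O(\sqrt h\,\rho)$. For a Lipschitz compressor, the same bound follows from Gr\"onwall's inequality.

Define $Y,z,H,W,V,V_0$ along the interpolant as in Appendix \ref{app:main}. Applying \eqref{iss} to $x^0$ gives
\[
\|x_\perp\|\le Y+\mathcal O(\sqrt h\,\rho).
\]
The equations for $m$ and $x_\perp+v/\beta$ do not contain the compressor, and they hold up to $\mathcal O(h\rho)$. Moreover, $Y$, $\|z\|$ and $H$ are $\mathcal O(\rho)$. So the bounds on the derivatives of $W$, $\|z\|^2$ and $Y^2$ in \eqref{W}--\eqref{Y} hold up to $\mathcal O(\sqrt h\,\rho^2)$. Hence
\[
\dot V\le-\gamma V+\mathcal O(\sqrt h\,\rho^2),\qquad V_0\le V+\mathcal O(\sqrt h\,\rho^2).
\]
It follows that, for some $c_2$ and all $t\in[t_0,t_0+S]$,
\begin{equation}\label{win}
\|X(t)-X^*\|^2\le c_0\exp(-\gamma(t-t_0))\|X(t_0)-X^*\|^2+c_2\sqrt h\,\rho^2 .
\end{equation}

Choose $h^*$ with $4c_0c_2\sqrt{h^*}\le\exp(-\gamma S/2)$, noting that $c_0\ge1$. Maximizing \eqref{win} over $t$ gives $\rho^2\le2c_0\|X(t_0)-X^*\|^2$. Substituting this bound back gives
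\[
\|X(t_0+S)-X^*\|^2\le\exp(-\gamma S/2)\|X(t_0)-X^*\|^2 .
\]
Iterating over the windows proves the estimate, with $c_1=2c_0\exp(\gamma S/2)$.

Finally, consider $\Cb_3$. Almost every tuple is spanning by Theorem \ref{th:top}. If $s^*=0$, then \eqref{calm} holds with $\Lambda=1$. If $s^*\ne0$, then for almost every tuple the $k$-th and $(k+1)$-th largest absolute entries of each $R_js^*$ differ. Let $\Delta_*>0$ be the smallest of these gaps. If $\|a-s^*\|<\Delta_*/2$, the same rows are selected at $a$ and $s^*$, so $\|\Cb_3(a,t)-\Cb_3(s^*,t)\|\le\|a-s^*\|$. For all $a$,
\[
\|\Cb_3(a,t)-\Cb_3(s^*,t)\|\le\|a-s^*\|+\|s^*\|.
\]
Hence \eqref{calm} holds with $\Lambda=1+2\|s^*\|/\Delta_*$. The last assertion of the theorem holds because the right-hand side of \eqref{pd} vanishes at the point constructed for Theorem \ref{th:top} b).\hfill$\square$

\begin{thebibliography}{99}
\bibitem{Ren} Z. Ren, L. Wang, X. Yi, X. Wang, D. Yuan, T. Yang, Z. Wu and G. Shi, ``Distributed optimization by network flows with spatio-temporal compression,'' arXiv:2409.00002.
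\bibitem{Scalar} L. Wang, Z. Ren, D. Yuan and G. Shi, ``Distributed solvers for network linear equations with scalarized compression,'' arXiv:2401.06332.
\bibitem{Book} L. Wang and G. Shi, \emph{Distributed Flow Computing}, arXiv:2612.34330.
\bibitem{WE} J. Wang and N. Elia, ``Control approach to distributed optimization,'' \emph{Allerton Conference}, 2010.
\bibitem{Kia} S. S. Kia, J. Cort\'es and S. Mart\'inez, ``Distributed convex optimization via continuous-time coordination algorithms with discrete-time communication,'' \emph{Automatica}, vol. 55, 2015.
\bibitem{Choco} A. Koloskova, S. U. Stich and M. Jaggi, ``Decentralized stochastic optimization and gossip algorithms with compressed communication,'' \emph{ICML}, 2019.
\bibitem{Kovalev} D. Kovalev, A. Koloskova, M. Jaggi, P. Richt\'arik and S. U. Stich, ``A linearly convergent algorithm for decentralized optimization: Sending less bits for free!'' \emph{AISTATS}, 2021.
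\bibitem{LEAD} X. Liu, Y. Li, R. Wang, J. Tang and M. Yan, ``Linear convergent decentralized optimization with compression,'' \emph{ICLR}, 2021.
\bibitem{Yi} X. Yi, S. Zhang, T. Yang, T. Chai and K. H. Johansson, ``Communication compression for distributed nonconvex optimization,'' \emph{IEEE Trans. Automatic Control}, vol. 68, 2023.
\bibitem{RenEq} Z. Ren, L. Wang, Z. Wu and G. Shi, ``Linear convergence of distributed compressed optimization with equality constraints,'' arXiv:2503.02468.
\bibitem{WangYi} H. Wang, M. Liwang, Y. Hong, K. H. Johansson and X. Yi, ``Unified communication compression beyond global error bounds for distributed nonconvex optimization,'' arXiv:2604.10615.
\bibitem{CED} S. A. Alghunaim and K. Yuan, ``CED-EF: Compressed exact diffusion with error feedback for multi-agent learning,'' arXiv:2608.23013.
\bibitem{CDF} F. Ceragioli, C. De Persis and P. Frasca, ``Discontinuities and hysteresis in quantized average consensus,'' \emph{Automatica}, vol. 47, 2011.
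\bibitem{Wei} J. Wei, X. Yi, H. Sandberg and K. H. Johansson, ``Nonlinear consensus protocols with applications to quantized systems,'' arXiv:1704.03054.
\bibitem{QDGD} A. Reisizadeh, A. Mokhtari, H. Hassani and R. Pedarsani, ``An exact quantized decentralized gradient descent algorithm,'' \emph{IEEE Trans. Signal Processing}, vol. 67, 2019.
\bibitem{Moniqua} Y. Lu and C. De Sa, ``Moniqua: Modulo quantized communication in decentralized SGD,'' \emph{ICML}, 2020.
\bibitem{Power} T. Vogels, S. P. Karimireddy and M. Jaggi, ``PowerGossip: Practical low-rank communication compression in decentralized deep learning,'' arXiv:2008.01425.
\bibitem{Asplund} E. Asplund, ``\v{C}eby\v{s}ev sets in Hilbert space,'' \emph{Trans. Amer. Math. Soc.}, vol. 144, 1969.
\bibitem{Filippov} A. F. Filippov, \emph{Differential Equations with Discontinuous Righthand Sides}, Kluwer, 1988.
\bibitem{Anderson} B. D. O. Anderson, ``Exponential stability of linear equations arising in adaptive identification,'' \emph{IEEE Trans. Automatic Control}, vol. 22, 1977.
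\bibitem{Brezis} H. Brezis, ``Monotonicity methods in Hilbert spaces and some applications to nonlinear partial differential equations,'' in \emph{Contributions to Nonlinear Functional Analysis}, Academic Press, 1971.
\bibitem{Zames} G. Zames and N. A. Shneydor, ``Dither in nonlinear systems,'' \emph{IEEE Trans. Automatic Control}, vol. 21, 1976.
\bibitem{Aysal} T. C. Aysal, M. J. Coates and M. G. Rabbat, ``Distributed average consensus with dithered quantization,'' \emph{IEEE Trans. Signal Processing}, vol. 56, 2008.
\bibitem{Suresh} A. T. Suresh, F. X. Yu, S. Kumar and H. B. McMahan, ``Distributed mean estimation with limited communication,'' \emph{ICML}, 2017.
\bibitem{Drive} S. Vargaftik, R. Ben-Basat, A. Portnoy, G. Mendelson, Y. Ben-Itzhak and M. Mitzenmacher, ``DRIVE: One-bit distributed mean estimation,'' \emph{NeurIPS}, 2021.
\bibitem{BC} P. B\'enilan and M. G. Crandall, ``Completely accretive operators,'' in \emph{Semigroup Theory and Evolution Equations}, Dekker, 1991.
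\bibitem{BE} H. Brezis and I. Ekeland, ``Un principe variationnel associ\'e \`a certaines \'equations paraboliques,'' \emph{C. R. Acad. Sci. Paris}, vol. 282, 1976.
\bibitem{Rock} R. T. Rockafellar, \emph{Convex Analysis}, Princeton University Press, 1970.
\end{thebibliography}

\end{document}
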